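# The Exact Exponential Cost of Long-Horizon Exploration along δ-Controllable Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Schramm and Boularias (2024) state that Volume-MCTS reaches the end of a δ-controllable trajectory after a number of expansions quadratic in its length $L$. We show that no planner has a polynomial guarantee under this hypothesis, even in the plane and with a Lipschitz constant arbitrarily close to 1. We determine the exact worst-case exponential rates of Volume-MCTS with Voronoi volumes and of kinodynamic RRT. Adding random rollouts to RRT strictly lowers its rate, and a lower bound for all planners matches the new rate up to the rounding of one parameter. If the trajectory contracts its balls by a margin $\varepsilon$, the optimal cost in dimension $d$ is the smaller of this exponential and $\varepsilon^{-(d-1)/2}$, up to polynomial factors in $L$.

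## 1. Introduction

Sampling-based motion planners explore by expanding nodes with large Voronoi regions. Schramm and Boularias (2024) derive this bias from state occupancy regularization and use it to build Volume-MCTS. Their exploration guarantee assumes a *δ-controllable* trajectory, meaning that a fixed fraction of the actions carries the δ-ball around each state into the δ-ball around the next. This suggests that a search can secure one ball at a time, and it is natural to ask how far their quadratic bound can be improved.

The difficulty is that the planner does not know where the balls are. A node barely inside a ball may look just like many nodes barely outside it. We find that this makes exploration exponentially expensive, and we compute the exponent.

This work makes four contributions. **(1)** We prove an exponential lower bound for every planner, including those that may query the simulator at arbitrary states. Theorem 3 of Schramm and Boularias is therefore false as stated, and changing the algorithm cannot restore it. **(2)** We determine the worst-case costs of RRT and Voronoi-based Volume-MCTS up to polynomial factors. **(3)** We show that Voronoi selection followed by random rollouts attains the optimal exponent, exactly so for suitable action spaces. The reciprocal of this exponent is the sum of the reciprocals for the two ingredients. **(4)** We prove all of these bounds for every contraction margin. They show that polynomial exploration requires an inverse-polynomial margin, and that such a margin suffices.

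## 2. Definitions

Fix a state dimension $d\ge2$, an action dimension $m\ge1$, a Lipschitz constant $K>1$, a probability $p\in(0,1)$ and a goal radius $g\in\{1,2\}$. The action space $A\subset\mathbb R^m$ is a finite union of disjoint closed unit cubes, one of which is $[0,1]^m$. Let $\nu$ be the uniform probability measure on $A$.

We measure states in units of δ and write $\mathcal B_r(s)$ for an open Euclidean ball. For horizon $L$, the state space is $S=[-L^2,L^2]^d$ and the start is $s_0=0$. Rescaled to a unit cube, this corresponds to $\delta=1/(2L^2)$.

**Definition 1 (Controllability with a margin).** Let $\mathcal T:S\times A\to S$ and $\varepsilon\in[0,1)$. A trajectory $s_0,\dots,s_\ell$ with $s_{i+1}=\mathcal T(s_i,a_i)$ is *controllable with margin $\varepsilon$* if for each $i<\ell$ there is $A_i\subset A$ with $\nu(A_i)\ge p$ and
$$\mathcal T(\mathcal B_1(s_i)\times A_i)\subset\mathcal B_{1-\varepsilon}(s_{i+1}).$$

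The case $\varepsilon=0$ is δ-controllability, with $p$ in place of the quantity $\sigma\delta^{d_A}$ of Schramm and Boularias.

**Instances:** The class $\mathcal M(L,\varepsilon)$ consists of the pairs $(\mathcal T,G)$ such that:

- $\mathcal T$ is $K$-Lipschitz for the Euclidean norm on $\mathbb R^{d+m}$;
- $G=\mathcal B_g(s_\ell)$ for some trajectory as in Definition 1, with $\ell\le L$ and every $\mathcal B_2(s_i)\subset S$.

We call this trajectory the *reference*. The choice $g=1$ is the target of Schramm and Boularias, while $g=2$ also accepts a near miss. The reward is the indicator of $G$.

**Planners:** A planner knows $G$ and all parameters. It adaptively queries $\mathcal T$ at any pairs $(s,a)$, possibly at random. It *succeeds* once the queried transitions contain a path from $s_0$ to $G$. Its *cost* is the least $N$ such that, on every instance of $\mathcal M(L,\varepsilon)$, it succeeds within $N$ queries with probability at least $1/2$. Let $N^*$ be the least cost of any planner.

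**Tree planners:** Let $\operatorname{Vol}(n)$ be the fraction of $S$ in the Voronoi region of node $n$. Nodes at the same state share their region equally. The following planners draw all actions independently from $\nu$.

- *RRT*, with cost $N_{\rm RRT}$, expands node $n$ with probability $\operatorname{Vol}(n)$.
- *Rollout-RRT*, with cost $N_{\rm Roll}$, selects a node in the same way, applies $L$ actions in succession, and adds all $L$ new states to the tree.
- *Volume-MCTS*, with cost $N_{\rm Vol}$, expands $n$ at iteration $t$ with probability
$$P_t(n)=\frac{\lambda_t\operatorname{Vol}(n)}{\alpha-\mathcal V(n)},\qquad\lambda_t=\frac{c_0}{\sqrt t}.\tag{1}$$

In (1), $\mathcal V(n)\in[0,1/(1-\gamma)]$ is the discounted reward along the path to $n$ plus the discounted value estimate at $n$, where $\gamma\in(0,1)$. The number $\alpha>\max_n\mathcal V(n)$ normalizes $P_t$. This is the Voronoi version for which the original guarantee is derived.

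**Constants:** The letters $c,C$ denote positive constants that do not depend on $L$ or $\varepsilon$ and may change between uses. We assume throughout that $L\ge C$.

## 3. Background

We review the completeness proofs on which the guarantee rests, the known lower bounds, and the ideas that we borrow.

### 3.1 Completeness of Sampling-based Planners

LaValle and Kuffner (2001) analyze RRT along a sequence of attracting regions. Kleinbort et al. (2019) prove probabilistic completeness for Lipschitz systems by covering a trajectory with balls. Their Lemma 4 shows that a node in $\mathcal B_{2\delta/5}(s)$ makes it likely that some node in $\mathcal B_\delta(s)$ is selected.

Schramm and Boularias restate this as their Lemma 5. Their Corollary 2 then applies it when the tree has only reached $\mathcal B_\delta(s)$. That step would be justified by a margin of $3/5$, but δ-controllability supplies no margin.

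Kunz and Stilman (2014) show that a best-input variant of RRT is incomplete. Moncton and Frew (2026) identify a gap, caused by pruning, in the analysis of the SST planner. Our obstruction involves neither input selection nor pruning.

### 3.2 Lower Bounds for Planning

Exponential lower bounds for unstructured MDPs are classical (Kearns et al., 2002), as is hiding a small bump in a Lipschitz function (Nemirovski and Yudin, 1983). Liu et al. (2026) prove a horizon-exponential lower bound for estimating reachable sets of autonomous Lipschitz systems from independent samples. Deshpande and How (2026) show that covering a class of trajectories needs an exponentially large tree, although pruning gives polynomial planning for differentially flat systems.

Our bounds concern adaptive search for a single path in fixed dimension, under the promise that a wide controllable tube exists.

### 3.3 Curvature and Rollouts

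The exponent $(d-1)/2$ is familiar from the approximation of convex bodies (Dudley, 1974). Anand and Devroye (2020) use a related square-root effect to bound the progress of planar RRT. Random rollouts are part of classical MCTS (Kocsis and Szepesvári, 2006), and Go-Explore launches them from previously discovered states (Ecoffet et al., 2021). We claim the analysis of Rollout-RRT, but not the idea of combining selection with rollouts.

## 4. Voronoi Bias near the Boundary of a Ball

We first extend the lemma of Kleinbort et al. to a node anywhere in the ball.

**Proposition 1.** *Let $0\le r<r'$ and $\mathcal B_{r'}(s)\subset S$. If some node is within distance $r$ of $s$, then the nodes in $\mathcal B_{r'}(s)$ have total volume at least*
$$cL^{-2d}\,(r')^{(d+1)/2}(r'-r)^{(d-1)/2}.$$

**Proof:** Let $u$ be the state of that node. The ellipsoid $\{z:\|z-s\|+\|z-u\|<r'\}$ lies in $S$. If $z$ is in this ellipsoid and $u'$ is its nearest node, then
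$$\|u'-s\|\le\|u'-z\|+\|z-s\|\le\|u-z\|+\|z-s\|<r'.$$
One semi-axis has length $r'/2$. The other $d-1$ have length $\frac12\sqrt{r'^2-\|u-s\|^2}\ge\frac12\sqrt{r'(r'-r)}$. ∎

This gives three ways to advance $n$ steps along the reference. Appendix A.2 derives their costs, listed here without polynomial factors.

| Method | What the tree maintains | Cost |
|---|---|---|
| Tracking, from the start | a node near the center of each ball | $K^{(d+m)n}$ |
| Rollout | one path inside the balls | $p^{-n}$ |
| Drifting, at the end, if $g=2$ | a node at most slightly outside each ball | $K^{(d-1)n/2}$ |

When the methods are used in this order, both their costs and their distances add. A given budget therefore covers the sum of the three distances that it would cover with each method alone. Our lower bounds show that it covers essentially no more.

## 5. Exploration Guarantees and Their Limits

Define the exponents $E_V$ and $E(b)$, for $b>1$, by
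$$\frac1{E_V}=\frac1{(d+m)\ln K}+\frac{2(g-1)}{(d-1)\ln K},\qquad\frac1{E(b)}=\frac1{E_V}+\frac1{\ln b}.$$
Let
$$\Phi(E)=\min\{\varepsilon^{-(d-1)/2},\ e^{EL}\},$$
where the first term is infinite when $\varepsilon=0$.

### 5.1 All Planners

**Theorem 1.** *Suppose $A$ contains $b\ge2$ disjoint compact sets, each of measure at least $p$. Then for every $\varepsilon\in[0,1)$,*
$$c\,\Phi(E(b))\le N^*\le N_{\rm Roll}\le L^C\,\Phi(E(1/p)).$$
*The upper bound holds without the assumption on $b$.*

**Proof:** Details are in Appendices A.2–A.4. The lower bound confines every state that the planner can reach to a flat floor. The reference ball dips below this floor by a small amount $\eta$, so it meets the floor in a disc of radius about $\sqrt\eta$. There is room for about $\eta^{-(d-1)/2}$ disjoint discs, and the planner must try them one by one. Setting this up takes three stages, which mirror the three methods above. The first raises the reference off the floor through a hidden bump. The second spreads the reachable states over the floor. The third magnifies a miss of size $\eta$ until it also misses the goal.

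If $p=1/b$ and $A$ consists of $b$ cubes, the two bounds match. For $\varepsilon=0$ we then have
$$\lim_{L\to\infty}\frac{\ln N^*}{L}=\left(\frac1{(d+m)\ln K}+\frac1{\ln(1/p)}+\frac{2(g-1)}{(d-1)\ln K}\right)^{-1}.$$

For a single cube and $p<1/2$, we may take $b=\lceil1/p\rceil-1$. The bounds still match whenever $\varepsilon\ge e^{-cL}$. For smaller margins they differ by this rounding of $1/p$, which we have not removed.

**Corollary 1.** *Let $A=[0,1]^m$ and $p<1/2$. A planner with cost polynomial in $L$ exists if and only if $\varepsilon\ge L^{-O(1)}$. In particular, Theorem 3 of Schramm and Boularias (2024) fails for $d=2$, $m=1$ and every $K>1$.*

**Proof:** The first claim is Theorem 1 with $b=2$. For $\varepsilon=0$ and $g=1$, the cited theorem gives success with probability $1/2$ after $O\big((L/(p|\mathcal B_{1/5}|))^2\big)$ expansions, where $|\mathcal B_{1/5}|=\Theta(L^{-2d})$ is normalized volume. This is $O(L^{4d+2})$, whereas $N^*\ge ce^{E(2)L}$. ∎

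### 5.2 RRT and Volume-MCTS

For these two planners there is no rounding gap.

**Theorem 2.** *For every $A$, every $p\in(0,1)$ and every $\varepsilon\in[0,1)$,*
$$c\,\Phi(E_V)\le N_{\rm RRT}\le L^C\Phi(E_V),\qquad c\,\Phi(E_V)^2\le N_{\rm Vol}\le L^C\Phi(E_V)^2.$$
*The upper bound on $N_{\rm Vol}$ holds for all node values in $[0,1/(1-\gamma)]$. The lower bound holds already when the value estimate is a constant $v>0$.*

**Proof:** Details are in Appendices A.2, A.3 and A.5. The lower bound replaces the spreading stage by a constant number of steps, in which $2(d-1)$ useless nodes surround the useful ones and take almost all of their Voronoi volume.

The exponent $E_V$ does not depend on $p$. For $g=1$ it equals $(d+m)\ln K$, which tracking achieves without any controllability assumption. Thus δ-controllability does not improve the worst-case exponent of RRT for that target, even when 99% of the actions are good.

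Theorem 2 also supplies a corrected guarantee. With margin $\varepsilon>0$, Volume-MCTS succeeds within $L^C\varepsilon^{-(d-1)}$ expansions.

### 5.3 Comparison

The table gives the worst-case costs, up to polynomial factors, for $d=m=2$, $K=2$, $p=1/4$, $\varepsilon=0$ and an action space of four squares.

| Planner | $g=1$ | $g=2$ |
|---|---|---|
| Volume-MCTS | $2^{8L}$ | $2^{8L/9}$ |
| RRT | $2^{4L}$ | $2^{4L/9}$ |
| Rollout-RRT, and the best possible | $2^{4L/3}$ | $2^{4L/11}$ |

The conditions $K>1$ and $d\ge2$ are both needed for exponential growth. For $K=1$, tracking has polynomial cost. For $d=1$, the bound in Proposition 1 does not deteriorate as $r\to r'$.

## 6. Conclusion

A δ-controllable trajectory does not make exploration efficient. Efficiency comes from a contraction margin, and Voronoi selection has the optimal dependence $\varepsilon^{-(d-1)/2}$ on that margin. Without a margin, the cost is exponential, and random rollouts lower the exponent to the best possible value whenever the action space splits into $1/p$ separated parts of equal measure. The exact minimax exponent for other action spaces remains open. Our instances are worst-case constructions, so they do not conflict with the reported empirical performance of Volume-MCTS.

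## A. Proofs

### A.1 Background Review

**Kirszbraun's theorem (1934).** A $K$-Lipschitz map from a subset of one Euclidean space into another extends to a $K$-Lipschitz map on the whole space.

**Milestones.** A *milestone* is a statement that the tree has a node in a specified set. Consider a list of at most $L+1$ milestones, where the first holds initially and the last implies success. Suppose that during the first $N$ iterations, whenever a milestone holds, the next holds after one more iteration with conditional probability at least $\beta$.

Then the failure probability is at most the probability that a sum of $L$ geometric variables of mean $1/\beta$ exceeds $N$. By Markov's inequality,
$$N\beta\ge2L\quad\Longrightarrow\quad\Pr(\text{success within $N$ iterations})\ge\tfrac12.\tag{2}$$

### A.2 Upper Bounds

We give four lists of milestones for selection with probability $\operatorname{Vol}(n)$. All but the rollout list use only the first action of an iteration, so they apply to both RRT and Rollout-RRT.

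**Margin.** Suppose $\varepsilon>0$. Milestone $i$ is a node in $\mathcal B_{1-\varepsilon}(s_i)$. To advance, it suffices to select a node in $\mathcal B_1(s_i)$ and an action in $A_i$. Proposition 1 gives $\beta\ge L^{-C}\varepsilon^{(d-1)/2}$.

**Tracking the first $n$ steps.** This is the usual covering-ball argument. Put
$$r_i=\frac{iK^{i-n}}{2L},\qquad\zeta=\frac{K^{-n}}{4L}.$$
Milestone $i\le n$ is a node within distance $r_i$ of $s_i$. Select a node in $\mathcal B_{r_i+\zeta}(s_i)$ and an action within $\zeta$ of $a_i$. The child is then within $K(r_i+2\zeta)\le r_{i+1}$ of $s_{i+1}$.

The selection has probability at least $cL^{-2d}\zeta^d$ by Proposition 1, and the action has probability at least $c\zeta^m$. Hence $\beta\ge L^{-C}K^{-(d+m)n}$. The last milestone gives a node within $1/2$ of $s_n$.

**A rollout of $n$ steps.** Suppose a node is within $1/2$ of $s_i$. Rollout-RRT selects a node in $\mathcal B_1(s_i)$ with probability at least $L^{-C}$. Its first $n$ actions lie in $A_i,\dots,A_{i+n-1}$ with probability at least $p^n$. This gives a node in $\mathcal B_1(s_{i+n})$, with $\beta\ge L^{-C}p^n$.

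**Drifting through the last $n$ steps.** Suppose $g=2$ and a node lies in $\mathcal B_1(s_{\ell-n})$. Use the same $r_j$ and $\zeta$ as for tracking, and write $i=\ell-n+j$. Milestone $j$ is a node in $\mathcal B_{1+r_j}(s_i)$.

Select a node in $\mathcal B_{1+r_j+\zeta}(s_i)\subset\mathcal B_2(s_i)$ and an action in $A_i$. The selected node is within $r_j+\zeta$ of a point of $\mathcal B_1(s_i)$, and the action sends that point into $\mathcal B_1(s_{i+1})$. The child is therefore at distance less than $1+K(r_j+\zeta)\le1+r_{j+1}$ from $s_{i+1}$. Proposition 1 gives $\beta\ge L^{-C}K^{-(d-1)n/2}$. The last milestone gives a node in $\mathcal B_{3/2}(s_\ell)\subset G$.

**Rollout-RRT.** Put $M=e^{E(1/p)L}$. The three numbers
$$\frac{\ln M}{(d+m)\ln K},\qquad\frac{\ln M}{\ln(1/p)},\qquad\frac{2(g-1)\ln M}{(d-1)\ln K}$$
sum to $L$. We can thus write $\ell=n_1+n_2+n_3$, where each $n_j$ is a nonnegative integer no larger than the ceiling of the corresponding number. Track for $n_1$ steps, roll out for $n_2$ and drift for $n_3$, omitting empty stages. Every stage has $\beta\ge L^{-C}/M$.

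Take the better of this list and the margin list. Each iteration uses $L$ queries, so (2) gives $N_{\rm Roll}\le L^C\Phi(E(1/p))$.

**RRT.** Use $M=e^{E_VL}$ and omit the rollout. This gives a list with $\beta\ge L^{-C}/\Phi(E_V)$, and hence $N_{\rm RRT}\le L^C\Phi(E_V)$.

**Volume-MCTS.** Summing (1) gives $1\le\lambda_t/(\alpha-\max_n\mathcal V(n))$, so $\alpha\le\lambda_t+1/(1-\gamma)$. As in the original analysis, it follows that $P_t(n)\ge c\operatorname{Vol}(n)/\sqrt N$ for all $t\le N$. The list for RRT now has $\beta\ge L^{-C}/(\Phi(E_V)\sqrt N)$, and (2) gives $N_{\rm Vol}\le L^C\Phi(E_V)^2$. ∎

### A.3 The Hard Instances

We build an *address family* for Theorem 1 and a *shield family* for Theorem 2. Both depend on a parameter $M$ larger than a suitable constant. No constant below depends on $M$.

Write a state as $u=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and call $y$ its *height*. Let $[t]_\alpha^\beta$ denote $t$ clipped to $[\alpha,\beta]$, and let $\mathbf e_j$ denote a coordinate vector.

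**Common parameters.** Put $w=1/(2\sqrt d)$. Let $n_1$ be the least integer with $(wK^{n_1}/2)^{d+m}\ge M$, and set
$$r=K^{-n_1},\qquad Z=2r\mathbb Z^{d+m}\cap[0,w]^{d+m}.$$
Then $|Z|\ge M$, and the open $r$-balls about the points of $Z$ are disjoint.

**Address parameters.** Let $A^0,\dots,A^{b-1}$ be the sets in Theorem 1. Fix a Lipschitz function $\varphi:\mathbb R^m\to[0,b-1]$ equal to $j$ on $A^j$. Put $q=b^{-1/(d-1)}$, and fix $\omega>0$ with
$$\omega\operatorname{Lip}(\varphi)\le K-1,\qquad\omega(b-1)\le1-q.$$
Let $\Pi$ be the cyclic shift of the coordinates of $\mathbb R^{d-1}$. Set $n_2=\lceil\log_bM\rceil$, $h=\omega q^{n_2}/2$, $k=1$, $\psi\equiv0$ and
$$X=\Big\{\omega\sum_{t=0}^{n_2-1}j_tq^t\,\Pi^t\mathbf e_1\ :\ j_t\in\{0,\dots,b-1\}\Big\}.$$

Since $q^{d-1}=1/b$, each coordinate of this sum is a scaled base-$b$ expansion. Distinct digit strings therefore give points that differ by at least $\omega q^{n_2}=2h$ in some coordinate. Thus $|X|\ge M$, and the open $h$-balls about the points of $X$ are disjoint.

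**Shield parameters.** Since $p<1$, we can remove a small open ball from the interior of $A$ and leave a compact set $A^0$ of measure at least $p$. Fix a Lipschitz map $\psi_0$ from $\mathbb R^m$ to the closed unit ball of $\mathbb R^{d-1}$ that vanishes on $A^0$ and takes each of the values $\pm\mathbf e_1,\dots,\pm\mathbf e_{d-1}$ on a subset of $A$ of positive measure.

Let $\beta_0>0$ be the probability that $2(d-1)$ independent actions produce these values in a prescribed order. Fix $k$ with $(1-\beta_0)^{k-1}\le1/8$. Set $n_2=0$, $X=\{0\}$, $h=M^{-1/(d-1)}$ and $\psi=2\sqrt d\,h\,\psi_0$.

**The margin.** In both families $h=\Theta(M^{-1/(d-1)})$. Put $\eta=h^2/4$ and $\varepsilon_0=c_*\eta$. Here $c_*>0$ is a constant no larger than $1/(2k)$ or $(K-1)/4$, and in the address family also no larger than $(1-q^2)/2$.

**The maps.** For a hidden parameter $\theta=(z,x^*)\in Z\times X$, let $f_0,\dots,f_{\ell-1}$ be the following maps of $(u,a)$, in order. In the first map, subscripts denote coordinates.

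1. *Load*, $d$ times: $\big([a_1]_0^w,[u_1]_0^w,\dots,[u_{d-1}]_0^w\big)$.
2. *Bump*, once: $\big(0,\ \max\{0,\,r-\|(u,a)-z\|\}\big)$.
3. *Raise*, $n_1$ times: $\big(0,\ [Ky]_0^{1-\eta}\big)$.
4. *Lift*, once: $\big(0,\ 2\eta+[y]_0^{1-\eta}\big)$.
5. *Address*, $n_2$ times: $\big(q\Pi x+\omega\varphi(a)\mathbf e_1,\ [y]_{2\eta}^{1+\eta}\big)$.
6. *Gate*, for $j=1,\dots,k$, with $H_j=1+\eta-j\varepsilon_0$:
$$\Big(\psi(a),\ \big[y-\tfrac12\min\{\|x-x^*\|^2,h^2\}\big]_0^{H_j}\Big).$$
7. *Magnify*, for $j=1,\dots,n_3$: $\big(0,\ [Ky]_0^{1+\xi_j}\big)$, where $\xi_0=H_k-1$ and $\xi_j=K\xi_{j-1}-\varepsilon_0$.

If $g=1$, take $n_3=0$. If $g=2$, let $n_3$ be the first index with $\xi_{n_3}\ge1$. We have $\xi_0\ge\eta/2$ and
$$\xi_j-\frac{\varepsilon_0}{K-1}=K^j\Big(\xi_0-\frac{\varepsilon_0}{K-1}\Big)\ge\frac{K^j\eta}{4}.$$
Hence $n_3\le\lceil\log_K(4/\eta)\rceil$ and $\xi_{n_3}\le K$. Adding the lengths of the stages gives
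$$\ell\le\frac{\ln M}{E}+C,\tag{3}$$
where $E=E(b)$ for the address family and $E=E_V$ for the shield family.

**Lemma 1.** *The maps $f_i$ admit a trajectory from $0$ that is controllable with margin $\varepsilon_0$. Its endpoint is $(0,1+\xi_{n_3})$, regardless of $\theta$.*

**Proof.** The reference loads the state part of $z$, one coordinate at a time. It applies the action part of $z$ at the bump and arrives at $(0,r)$. Since $K^{n_1}r=1$, raising takes it to $(0,1-\eta)$, and lifting takes it to $(0,1+\eta)$. It then enters the digits of $x^*$, arriving at $(x^*,H_0)$. With actions in $A^0$, it visits the states $(0,H_j)$ and then the states $(0,1+\xi_j)$. It enters every gate at $x=x^*$.

We now check the margin for a point $(x,y)$ in the unit ball about the current reference state.

*Maps 1–4.* The whole image has diameter at most $1-\eta<1-\varepsilon_0$ and contains the next reference state. We may take $A_i=A$.

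*Map 5.* Take $A_i=A^j$, where $j$ is the reference digit. Let $\rho$ be the distance from $x$ to the first component of the reference state, and let $t=1+\eta-[y]_{2\eta}^{1+\eta}$. Then $\rho^2+t^2<1$ and $0\le t\le1-\eta$. The squared distance after the step is
$$q^2\rho^2+t^2<q^2+(1-q^2)(1-\eta)=1-(1-q^2)\eta\le(1-\varepsilon_0)^2.$$

*Map 6.* Take $A_i=A^0$, so that $\psi(a)=0$, and let $\rho=\|x-x^*\|$. The curvature of the ball gives
$$y>H_{j-1}-\sqrt{1-\rho^2}\ge H_{j-1}-1+\rho^2/2.$$
The gate subtracts at most $\rho^2/2$. The new height therefore exceeds $H_{j-1}-1=H_j-(1-\varepsilon_0)$, and it is at most $H_j$.

*Map 7.* Take $A_i=A$. Since $y>\xi_{j-1}$, the new height exceeds $K\xi_{j-1}=(1+\xi_j)-(1-\varepsilon_0)$, and it is at most $1+\xi_j$. ∎

**The null maps.** Define $f_i^0$ by replacing the bump with the zero map. In the address family, also replace the amount subtracted at the gate by the constant $h^2/2$. These maps do not depend on $\theta$.

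We next combine each sequence of maps into a single transition function. Let $U$ be the closed ball of radius $\rho_0=K+4$ about $0$. Put
$$D=\frac{(2K+4)\rho_0}{K-1},\qquad o_i=iD\,\mathbf e_1,$$
and call $o_i+U$ *cell $i$*. The cells are disjoint, and the shifts $o_i$ do not change heights.

**Lemma 2.** *Suppose $\ell\le L$, and let $G=\mathcal B_g\big(o_\ell+(0,1+\xi_{n_3})\big)$. There are transition functions $\mathcal T_0$ and $\mathcal T_\theta$ with the following properties, stated in cell coordinates.*

*(a) $(\mathcal T_\theta,G)\in\mathcal M(L,\varepsilon_0)$ for every $\theta$.*

*(b) For each fixed $(s,a)$ and uniform $\theta$, $\Pr\big(\mathcal T_\theta(s,a)\ne\mathcal T_0(s,a)\big)\le1/M$.*

*(c) Under $\mathcal T_0$, a path from $s_0$ enters every gate at a height in $[0,2\eta]$. In the address family it never reaches $G$. In the shield family it reaches $G$ only if it enters every gate with $\|x\|<h$.*

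**Proof.** Each $f_i$ and $f_i^0$ is $K$-Lipschitz in $(u,a)$. Maps 1, 2 and 4 have constant at most 1, and maps 3 and 7 have constant at most $K$. Map 5 has constant at most $1+\omega\operatorname{Lip}(\varphi)\le K$. Map 6 has constant $1+O(h)$, which is at most $K$ for large $M$. All of these maps send $U\times\mathbb R^m$ into the ball of radius $2\rho_0$.

For $u\in U$ and $a\in\mathbb R^m$, define
$$\mathcal T_0(o_i+u,a)=o_{i+1}+f_i^0(u,a)\quad(i<\ell),\qquad\mathcal T_0(o_\ell+u,a)=o_\ell.$$
Inputs in cells $i\ne j$ are at least $D|i-j|-2\rho_0$ apart. Their outputs are at most $D|i-j|+4\rho_0$ apart. By the choice of $D$, the map is $K$-Lipschitz. Extend it to $\mathbb R^{d+m}$ by Kirszbraun's theorem.

Define $\mathcal T_\theta$ by using $f_i$ in place of $f_i^0$ on the cells and keeping $\mathcal T_0$ elsewhere. The two functions can differ only in two places:

- in the bump cell, where $\|(u,a)-z\|<r$;
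- for the address family, in the gate cell, where $\|x-x^*\|<h$ and $0<y<2$.

In both cases $u$ lies in a compact subset of the interior of $U$. Thus $\mathcal T_\theta$ is locally $K$-Lipschitz on the convex set $\mathbb R^{d+m}$, and so it is $K$-Lipschitz. Finally, restrict both functions to $S\times A$ and compose them with the nearest-point projection onto $S$. This preserves the Lipschitz bound, and $S$ contains all cells for large $L$.

In cell coordinates, every state reachable from $s_0$ has $\|x\|\le1$ and $0\le y\le K+1$. Paths therefore visit the cells in order, and the balls of radius 2 about the reference lie inside the cells. Lemma 1 now gives (a). Disjointness of the balls about $Z$, and of those about $X$, gives (b).

For (c), every path under $\mathcal T_0$ enters the first gate at height exactly $2\eta=h^2/2$. Gates do not increase a nonnegative height. A gate that subtracts $h^2/2$ sends the height to 0, where it stays forever. Since $1+\xi_{n_3}\ge g$, the goal contains no point of height 0. ∎

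**Choice of $M$.** Take $M=c_1\Phi(E)$ with $c_1$ a small constant. By (3), $\ell\le L$. Also $\varepsilon_0\ge cM^{-2/(d-1)}\ge\varepsilon$. The instances therefore belong to $\mathcal M(L,\varepsilon)$.

If this $M$ is below the constant that the construction requires, then $\Phi(E)$ is bounded. In that case the lower bounds only assert that one query is needed. This is witnessed by the constant map to a point at distance 3 from $s_0$.

### A.4 Lower Bound in Theorem 1

Use the address family with $\theta$ uniform. The goal does not depend on $\theta$. Fix the planner's random choices and run it for $N$ queries on $\mathcal T_0$.

By Lemma 2(b), with probability at least $1-N/M$ all of these queries have the same answers under $\mathcal T_\theta$. On that event the two runs coincide, and by Lemma 2(c) their transitions contain no path to $G$.

Averaging over the planner's random choices, some $\theta$ has success probability at most $N/M$. Hence $N^*\ge M/2\ge c\,\Phi(E(b))$. ∎

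### A.5 Lower Bounds in Theorem 2

Use the shield family. Call the input cells of gates $2,\dots,k$ *watched*, and call a node in a watched cell *central* if $\|x\|<h$. A watched cell *has a shield* if it contains a node with $x=2\sqrt d\,h\,\mathbf e$ for each $\mathbf e\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_{d-1}\}$.

**Lemma 3.** *In a tree grown under $\mathcal T_0$, the central nodes of a cell with a shield have total volume at most $1/M$.*

**Proof.** Let $(\tilde x,\tilde y)$, in cell coordinates, lie in the Voronoi region of a central node $(x,y)$. Choose a signed coordinate vector $\mathbf e$ with $\tilde x\cdot\mathbf e\ge\|\tilde x\|/\sqrt d$. Let $y'$ be the height of the corresponding shield node. By Lemma 2(c), $y,y'\in[0,h^2/2]$. Also $|\tilde y|\le L^2$.

Comparing the squared distances to the two nodes gives
$$2\tilde x\cdot(2\sqrt d\,h\,\mathbf e-x)\le4dh^2+(y-y')(2\tilde y-y-y')\le4dh^2+\tfrac12h^2(2L^2+1).$$
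The left side is at least $2h\|\tilde x\|$. Hence $\|\tilde x\|\le hL^2$ once $L^2\ge4d+1$. Such points fill at most a fraction $h^{d-1}=1/M$ of $S$. ∎

Before success, both planners select each non-root node $n$ at iteration $t$ with probability at most $\tau_t\operatorname{Vol}(n)$, for a deterministic $\tau_t$. For RRT, $\tau_t=1$. For Volume-MCTS with constant estimate $v$, no reward has yet been collected. The root then has value $v$, and every other node has value at most $\gamma v$. Since $\alpha>v$, equation (1) allows
$$\tau_t=\frac{c_0}{(1-\gamma)v\sqrt t}.$$
Write $\tau(N)=\sum_{t\le N}\tau_t$.

Run the planner on $\mathcal T_0$ for $N$ iterations, stopping if it succeeds. Draw in advance an independent sequence of actions for each cell, and use its $j$-th term at the $j$-th expansion in that cell. This does not change the law of the run.

Call a watched cell *blocked* if the first $2(d-1)$ actions drawn for the preceding cell produce the shield values in the prescribed order. These events are independent, and each has probability $\beta_0$. Some cell is therefore blocked with probability at least $7/8$. The first $2(d-1)$ nodes of a blocked cell form a shield and are not central, so the shield is complete before any central node appears.

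By Lemma 2(c), success requires expanding a central node in every watched cell. By Lemma 3, iteration $t$ expands a central node of a cell that already has a shield with probability at most $(k-1)\tau_t/M$. Therefore
$$\Pr(\text{success on }\mathcal T_0)\le\frac18+\frac{(k-1)\,\tau(N)}{M}.$$

Now draw $\theta$ uniformly and independently of this run, and run the planner on $\mathcal T_\theta$ with the same randomness. The two transition functions differ only in the bump cell, which does not contain the root. The run on $\mathcal T_0$ makes at most $\tau(N)$ queries there in expectation. By Lemma 2(b), the runs differ with probability at most $\tau(N)/M$. So for some $\theta$,
$$\Pr(\text{success on }\mathcal T_\theta)\le\frac18+\frac{k\,\tau(N)}{M}.$$

Success with probability $1/2$ thus requires $\tau(N)\ge3M/(8k)$. For RRT, $\tau(N)=N$. For Volume-MCTS, $\tau(N)\le C\sqrt N$. Since $M=c_1\Phi(E_V)$, we conclude that $N_{\rm RRT}\ge c\,\Phi(E_V)$ and $N_{\rm Vol}\ge c\,\Phi(E_V)^2$. ∎
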